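# UCB-based Top Two Algorithms: Exact Leading Constant and a Tight Remainder at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

## Abstract

A Top Two algorithm looks for the best of $K$ arms by sampling, in each round, either a leader or a challenger. Jourdan and Degenne bounded the expected sample complexity of one such algorithm, TTUCB, for Gaussian arms and every error level $\delta$. Their bound loses a factor $1/\beta$ in the leading term, where $\beta$ is the leader's share of the samples. It is also superlinear in $K$ and in the complexity $H$.

For the same algorithm we prove the bound $T^\star_\beta\log(1/\delta)+O(K+H\log(K(1+H)\log(e/\delta)))$, uniformly over Gaussian instances and error levels. The bound extends to sub-Gaussian exponential families, and a different exploration bonus turns $\log H$ into $\log\log H$. For Gaussian arms, an adaptive choice between leader and challenger replaces $T^\star_\beta$ by the optimal $T^\star$. No sampling rule can improve the order of the resulting remainder under the same stopping rule.

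## 1 Introduction

In fixed-confidence best arm identification, a learner samples $K$ unknown distributions until it can name the one with the largest mean, with error probability at most $\delta$. The optimal number of samples is known to first order as $\delta\to0$. That limit is taken with the instance fixed, so it says little when the arms are numerous or close to each other.

Top Two algorithms are cheap to run and perform well at moderate $\delta$. Jourdan and Degenne [10] gave the first guarantee for such an algorithm that holds at every $\delta$. It does not recover the asymptotic constant, and it grows faster with the difficulty of the instance than the bounds for classical confidence-interval methods. We show that neither loss is necessary.

### 1.1 Setting and related work

The arms belong to an exponential family with densities $e^{\theta x-\psi(\theta)}$, $\theta\in\mathbb R$, whose variances satisfy $0<\psi''\le1$. Let $\theta(\lambda)$ be the natural parameter of the mean $\lambda$. Let $d$ be the Kullback–Leibler divergence as a function of the means, extended by continuity to empirical means on the boundary.

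The instance $\mu$ has $K\ge2$ arms and a unique best arm, which we label $1$. Suboptimal arms may be tied. Let $1/V$ be the smallest variance in the family over means in $[\min_i\mu_i,\mu_1]$. The setting of [10] is that of unit-variance Gaussian arms, where $V=1$.

Put $\Delta_i=\mu_1-\mu_i$ for $i\ne1$, $\Delta_1=\min_{i\neq1}\Delta_i$, and
$$H=\sum_{i=1}^K\frac{2}{\Delta_i^2},\qquad L=\log(e/\delta),\qquad \Gamma=\log\big(KL\log(e+H)\big).$$
Let $\tau_\delta$ be the number of samples drawn before stopping. An algorithm is *$\delta$-correct* if, on every instance, it stops with a wrong answer with probability at most $\delta$.

**Lemma 1.1** ([7]). *Every $\delta$-correct algorithm satisfies $\mathbb E[\tau_\delta]\ge T^\star\log(1/(2.4\delta))$, where $T^\star=\min_{\beta\in(0,1)}T^\star_\beta$ and*
$$\frac1{T^\star_\beta}=\max_{w:\,w_1=\beta}\ \min_{i\ne1}\ \min_{\lambda}\ \{w_1d(\mu_1,\lambda)+w_id(\mu_i,\lambda)\},$$
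*the maximum being over probability vectors.*

The time $T^\star_\beta$ is the benchmark for algorithms that give a fraction $\beta$ of their samples to the best arm [20].

**Related work.** Top Two sampling is due to Russo [20]. Several variants attain $T_\beta^\star$ asymptotically when all means are distinct [19, 21, 11]. Adaptive proportions attain $T^\star$ asymptotically, through information-directed selection [24] or a balance equation [2]. For Bernoulli arms, Nguyen and Dam [17] recently proved that $\beta$-EB-TCI satisfies $\mathbb E[\tau_\delta]\le T^\star_\beta\log(1/\delta)+O_\mu(\sqrt{L\log L})$, given distinct means or forced exploration.

Outside the Top Two class, some asymptotically optimal algorithms have finite-confidence bounds [5, 22, 3, 18], with remainders at least quadratic in $H$. Other algorithms have bounds nearly linear in $H$, but lose a constant factor in the leading term [12, 9, 1, 23].

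**Shortcomings of the existing bound.** The main theorem of [10] (Theorem 2.4, or Theorem D.4 for general parameters) depends on parameters $\alpha>1$ and $\varepsilon\in(0,1]$. Its coefficient of $\log(1/\delta)$ is at least $(1+\varepsilon)^2T_\beta^\star/\beta$. It also contains terms of order at least $(H\log H)^\alpha$ and $(K/\varepsilon)^{\alpha/(\alpha-1)}$. With the recommended parameters, these become $2(1+\varepsilon)^2T^\star_{1/2}$, $(H\log H)^{1.2}$ and $(K/\varepsilon)^6$.

That paper leaves open how to remove the factor $1/\beta$. It also leaves open non-asymptotic bounds for adaptive proportions and for other exponential families.

### 1.2 Contributions

1. For TTUCB, unchanged, we obtain the coefficient $T_\beta^\star$ with a remainder that is nearly linear in $H$ and $K$ and doubly logarithmic in $1/\delta$. The result covers all the families above (Theorem 2.1).
2. With another bonus, the remainder becomes $O(H\Gamma+K)$ (Theorem 2.1). For Gaussian arms, adaptive proportions give the same remainder with the coefficient $T^\star$ (Theorem 2.2).
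3. The order $H\Gamma$ is the best possible under the stopping rule of [10] (Theorem 2.3).
4. For an arbitrary leader, the only extra cost is a constant times the expected number of rounds led by a suboptimal arm (Theorem 3.3).

To our knowledge, no published bound on $\mathbb E[\tau_\delta]$ combines the exact leading constant with a remainder nearly linear in $H$.

## 2 UCB-based Top Two algorithms

Let $N_i(t)$ and $\hat\mu_i(t)$ be the count and empirical mean of arm $i$ after $t$ samples. The transportation cost from $k$ to $j$ is
$$Z_{k,j}(t)=\inf_{\lambda\le\lambda'}\{N_k(t)d(\hat\mu_k(t),\lambda)+N_j(t)d(\hat\mu_j(t),\lambda')\}.$$
For Gaussian arms it equals $(\hat\mu_k-\hat\mu_j)_+^2/(2/N_k+2/N_j)$.

**Stopping and recommendation rules.** The algorithm stops at
$$\tau_\delta=\inf\{t\ge K:\ \max_k\min_{j\ne k}Z_{k,j}(t)\ge c(t,\delta)\}$$
and recommends the empirical best arm. We allow any threshold that is nondecreasing in $t$ and satisfies, for some constant $\gamma$,
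$$0<c(t,\delta)\le\log(1/\delta)+\gamma\log(KL\log(et)).\tag{1}$$
The $\delta$-correct Gaussian threshold of [10, Lemma 2.1] is
$$c(t,\delta)=2\,\mathcal C_G\big(\tfrac12\log\tfrac{K-1}\delta\big)+4\log\big(4+\log\tfrac t2\big),\tag{2}$$
with $\mathcal C_G$ recalled in Appendix E. It satisfies (1) with a numerical $\gamma$. So does the threshold $2\,\mathcal C_{\exp}(\frac12\log\frac{K-1}\delta)+6\log(1+\log\frac t2)$ of [13], where $\mathcal C_{\exp}(x)=x+O(\log(e+x))$. That threshold is $\delta$-correct for every one-parameter exponential family.

**Sampling rule.** Each arm is first pulled once. In round $t\ge K$, the algorithm computes a leader and a challenger,
$$B_t\in\arg\max_i\Big\{\hat\mu_i(t)+\sqrt{g_i(t)/N_i(t)}\Big\},\qquad C_t\in\arg\min_{j\ne B_t}Z_{B_t,j}(t),$$
with ties broken arbitrarily. It then draws sample $t+1$ from one of them. We consider two bonuses.

- **UCB:** $g_i(t)=g(t+1)$, where $2\nu\log n\le g(n)\le\nu'\log n$ for $n\geq3$, with $\nu>1$. This covers the functions $g_u$ and $g_m$ of [10].
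- **UCB+:** $g_i(t)=8\log(t/N_i(t))$. Bonuses of this form go back to Lai [14]; see also [6].

We also consider two ways of choosing between $B_t$ and $C_t$.

- **Tracking** with parameter $\beta\in(0,1)$ [10]. Suppose that $B_t$ has led $m$ earlier rounds and was pulled in $m'$ of them. Pull it if $m'\le\beta(m+1)$, and pull $C_t$ otherwise.
- **Balancing**, for Gaussian arms. Pull $B_t$ if $N_{B_t}(t)^2\le\sum_{j\ne B_t}N_j(t)^2$, and pull $C_t$ otherwise. This rule enforces the optimality condition of [8]. It was used with the empirical best arm as leader in [4, 2].

TTUCB is the combination of UCB and tracking. Every combination costs $O(K)$ operations per round, and none uses forced exploration.

### 2.1 Sample complexity upper bound

Throughout, $C$ denotes a constant that depends only on $\beta$, $V$, $\gamma$ and, for the UCB bonus, $(\nu,\nu')$. For Gaussian arms with the parameters of [10], it is a numerical constant.

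**Theorem 2.1.** *Let $\beta,\delta\in(0,1)$ and let $\mu$ have a unique best arm. TTUCB satisfies*
$$\mathbb E[\tau_\delta]\le T^\star_\beta\log(1/\delta)+C\big(H\Gamma+H\log(1+H)+K\big).$$
*With the UCB+ bonus and tracking,*
$$\mathbb E[\tau_\delta]\le T^\star_\beta\log(1/\delta)+C\,(H\Gamma+K).$$

The factor $1/\beta$, the exponent $\alpha$ and the term $(K/\varepsilon)^{\alpha/(\alpha-1)}$ of [10] have all disappeared. The smallest optimal weight does not enter the bound.

**Theorem 2.2.** *For Gaussian arms, if tracking is replaced by balancing, both bounds of Theorem 2.1 hold with $T^\star$ in place of $T_\beta^\star$. In particular, with the UCB+ bonus and the threshold (2), there is a numerical constant $C$ such that*
$$\mathbb E[\tau_\delta]\le T^\star\log\frac1\delta+CH\Big(\log K+\log\log\frac e\delta+\log\log(e+H)\Big)+CK.$$

Each of the three logarithmic terms is needed with this stopping rule.

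**Theorem 2.3.** *Consider Gaussian arms, $\delta\le1/4$, the threshold (2), and any sampling rule that starts by pulling each arm once. There is a numerical constant $C$ such that, on every instance,*
$$\mathbb E[\tau_\delta]\ge T^\star\big(\log(1/\delta)+\tfrac38\Gamma-C\big).$$

For Gaussian arms $T^\star\ge H$. Hence balancing with UCB+ satisfies
$$\mathbb E[\tau_\delta]-T^\star\log(1/\delta)=\Theta(H\Gamma)$$
whenever $\delta\le1/4$, $H\ge K$ and $\Gamma$ exceeds a numerical constant. The condition $H\ge K$ holds, for example, when all gaps are at most $1$.

**Comparison with existing upper bounds.** Table 1 lists bounds on $\mathbb E[\tau_\delta]$. Its first three rows are as reported in [10].

| Algorithm | Coefficient of $\log(1/\delta)$ | Next term as $\delta\to0$ | Order at fixed $\delta$ |
|---|---|---|---|
| LUCB1 [12] | $O(H)$ | – | $H\log H$ |
| DKM [5] | $T^\star$ | $\tilde O(\sqrt L)$ | $\tilde O(KH^2)$ |
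| FWS [22] | $T^\star$ | $O(\log L)$ | $e^KH^{19/2}$ |
| Track-and-Stop [18] | $T^\star$ | $\tilde O(L^{3/4})$ | $\tilde O(K^4H^2+K^2H^4)$ |
| $\beta$-EB-TCI, Bernoulli [17] | $T_\beta^\star$ | $O(\sqrt{L\log L})$ | instance-dependent constant |
| TTUCB [10] | $>T^\star_\beta/\beta$ | – | $(H\log H)^\alpha+K^{\alpha/(\alpha-1)}$ |
| **TTUCB, Theorem 2.1** | $T_\beta^\star$ | $O(H\log L)$ | $H\log(KH)+K$ |
| **UCB+, Theorem 2.2** | $T^\star$ | $O(H\log L)$ | $H\log(K\log H)+K$ |

*Table 1: Upper bounds on the expected sample complexity. The last column is for large $H$.*

The corresponding table in [10] lists an $O(\log L)$ term for TTUCB with distinct means, but the asymptotic theorem proved there controls only the first order.

The algorithms of [1, 23] replace $\log K$ by the gap entropy, which can be smaller, and lose a constant factor in the leading term. This is consistent with Theorem 2.3, which concerns one stopping rule and not all $\delta$-correct algorithms.

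The constant $C$ that our proof produces is large. The improvement over [10] is in the leading coefficient and in the orders of growth. We do not claim a smaller numerical value on every instance.

## 3 Non-asymptotic analysis

### 3.1 Proof of Theorems 2.1 and 2.2

Write $T=T_\beta^\star$ under tracking and $T=T^\star$ under balancing. Let $R_n$ be the number of rounds $t<n$ with $B_t\ne1$. Appendix C constructs a random variable $\xi\ge0$ with $\mathbb E[\xi]\le6$ that measures the size of the noise. Put
$$\Gamma_n=\Gamma+\xi+\log(1+n/H).$$

The main step is a pathwise inequality.

**Proposition 3.1.** *For any choice of leader, there is a martingale $(M_n)$ with $M_0=0$ such that, almost surely, for all integers $n$ with $K\le n\le\tau_\delta$,*
$$n+M_n\le T\log(1/\delta)+C\,(H\Gamma_n+K+R_n).$$

As in [10], which builds on [16], the proof looks at the last time a well-chosen arm was pulled. In [10] that arm is any over-sampled one. Its last pull may lie far in the past, and this causes the factor $1/\beta$.

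We choose instead the arm against which the evidence is largest at the end of the run. At its last pull it was the challenger, so the evidence against it was then the smallest. Afterwards, that evidence grew only through samples of the leader. The evidence against some other arm also grew through that arm's own samples, and hence faster. An arm can therefore move from last to first only if the leader receives few samples in the meantime.

We measure evidence by log-likelihood ratios against fixed alternatives. The fluctuations of order $\sqrt n$ then form the martingale $M_n$ and vanish in expectation, as in nonlinear renewal theory [15].

The second ingredient bounds the errors of the leader.

**Lemma 3.2.** *There is a random variable $P$ with $\mathbb E[P]\le CH$ such that, almost surely, for all $n\ge K$, the UCB+ bonus gives $R_n\le C(P+H\Gamma_n)$ and the UCB bonus gives $R_n\le C(P+H\Gamma_n+H\log(1+H))$.*

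Both statements are proved in Appendix D.

*Proof of Theorems 2.1 and 2.2.* Fix $n_0\ge K$, and let $\sigma=\min\{\tau_\delta,n_0\}$ and $x=\mathbb E[\sigma]$. Apply Proposition 3.1 and Lemma 3.2 at $n=\sigma$. Optional stopping gives $\mathbb E[M_\sigma]=0$, so Jensen's inequality yields
$$x\le T\log(1/\delta)+C\big(H\Gamma+A+H\log(1+x/H)\big).\tag{3}$$
Here $A=K$ for UCB+ and $A=K+H\log(1+H)$ for UCB.

Since $T\le CH$ (Lemma B.2), inequality (3) implies $1+x/H\le C(L+\Gamma+A/H)\le CL(1+\Gamma+A/H)$. Therefore $\log(1+x/H)\le C(\Gamma+A/H)$. Substituting this in (3) gives $x\le T\log(1/\delta)+C(H\Gamma+A)$. Let $n_0\to\infty$. ∎

### 3.2 Beyond Gaussian distributions

For Bernoulli arms, $V=1/\min_i\mu_i(1-\mu_i)$. Theorem 2.1 is thus uniform over all instances with means in a fixed compact subinterval of $(0,1)$. Compared with the Top Two bound of [17], it replaces $\sqrt{L\log L}$ by $\log L$, and it needs neither distinct means nor forced exploration.

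The upper bounds also hold when the Gaussian algorithms are run on arbitrary $1$-sub-Gaussian arms, with the Gaussian characteristic times. In that case the proofs use only that the noise is centered and obeys the sub-Gaussian maximal inequality.

### 3.3 Generic leader

The reduction in [10, Section 3.3] asks for a sublinear bound on $R_n$ whose failure probabilities are summable. Since Proposition 3.1 is linear in $R_n$, a first moment is enough.

**Theorem 3.3.** *Let $B_t$ be any function of the past observations and of independent randomness. Under tracking, or under balancing for Gaussian arms,*
$$\mathbb E[\tau_\delta]\le T\log(1/\delta)+C\big(H\Gamma+K+\mathbb E[R_{\tau_\delta}]\big).$$

*Proof.* Proposition 3.1 gives (3) with $A=K+\mathbb E[R_{\tau_\delta}]$. Conclude as above. ∎

## 4 Conclusion

TTUCB attains its asymptotic constant with a remainder of the same order as the fixed-$\delta$ bound of LUCB1, plus a term $H\log\log(1/\delta)$. For Gaussian arms, changing the bonus and the selection rule gives the optimal constant and the smallest order of remainder that the stopping rule allows.

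We obtain $T^\star$ only for Gaussian arms, and through balancing rather than information-directed selection. Other families have a balance equation that involves the unknown means, and our argument does not cover it. It is also open whether a Top Two algorithm with another stopping rule can replace $\log K$ by the gap entropy.

## A Outline and notation

Appendix B collects facts about the optimal allocation, and Appendix C controls the noise. Appendix D proves Proposition 3.1 and Lemma 3.2. Appendix E proves Theorem 2.3.

Let $w$ be the allocation that attains $T$. Put $p=\beta/2$ under tracking, $p=1/2$ under balancing, and $\kappa=p^2/V$. The notation $O(\cdot)$ hides constants with the same dependence as $C$. For the analysis, the sampling rule is continued after $\tau_\delta$.

We rescale the counts into *clocks*,
$$u(t)=N_1(t)/w_1,\qquad v_i(t)=N_i(t)/w_i\quad(i\ne1).$$
All clocks would equal $t$ under the exact allocation $w$. When an arm $i\ne1$ and clock values $(u,v)$ are given, we write $x=w_1u$ and $y=w_iv$ for the corresponding counts.

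## B Characteristic times

For $\lambda,\lambda'\in[\min_i\mu_i,\mu_1]$, the bounds $1/V\le\psi''\le1$ give
$$\tfrac12(\lambda-\lambda')^2\le d(\lambda,\lambda')\le\tfrac V2(\lambda-\lambda')^2,\qquad(\theta(\lambda)-\theta(\lambda'))^2\le2Vd(\lambda,\lambda').\tag{4}$$
The first inequality holds for all means.

For $i\ne1$ and $\lambda\in[\mu_i,\mu_1]$, define
$$a_i(\lambda)=Tw_1d(\mu_1,\lambda),\qquad b_i(\lambda)=Tw_id(\mu_i,\lambda),\qquad h_i(u,v)=\min_\lambda\{a_i(\lambda)u+b_i(\lambda)v\}.$$
The minimum is attained at $\lambda=(x\mu_1+y\mu_i)/(x+y)$.

**Lemma B.1** ([20, 7, 8]). *All the weights $w_i$ are positive, and $h_i(1,1)=1$ for every $i\ne1$. For Gaussian arms, the allocation attaining $T^\star$ satisfies $w_1^2=\sum_{i\ne1}w_i^2$.*

Put
$$\lambda_i=\frac{w_1\mu_1+w_i\mu_i}{w_1+w_i},\qquad a_i=a_i(\lambda_i),\qquad b_i=b_i(\lambda_i),\qquad\omega_i=\frac{w_1w_i}{w_1+w_i}.$$
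Then $a_i+b_i=1\le a_i(\lambda)+b_i(\lambda)$ for all $\lambda$. By (4),
$$\tfrac12T\omega_i\Delta_i^2\le1\le\tfrac V2T\omega_i\Delta_i^2.\tag{5}$$

**Lemma B.2.**

*(a) We have $H/V\le T\le CH$, $w_1\ge\kappa/K$ and $b_i\ge\kappa$.*

*(b) We have $h_i(u,v)\le\max\{u,v\}$. If $v\ge u>0$ and $x\ge p(x+y)$, then $\sqrt{h_i(u,v)}-\sqrt u\ge\kappa(\sqrt v-\sqrt u)$.*

*Proof.* Under balancing, Lemma B.1 gives $\max_iw_i=w_1\le1/2$. Under both rules, therefore, $w_1\ge p(w_1+w_i)$, $w_1\ge\kappa/K$ and $pw_i\le\omega_i\le\min\{w_1,w_i\}$. Dividing (5) by $\Delta_i^2/2$ and summing gives $p(1-w_1)T\le H\le VT$.

Taking $\lambda=\lambda_i$ shows that $h_i\le\max\{u,v\}$. Now let $x\ge p(x+y)$, and let $\lambda$ attain $h_i(u,v)$. Then $\lambda-\mu_i\ge p\Delta_i$, so (4) and (5) give $b_i(\lambda)\ge T\omega_ip^2\Delta_i^2/2\ge\kappa$. For $u=v$ this reads $b_i\ge\kappa$. For $v\ge u$ it gives $h_i(u,v)-u\ge\kappa(v-u)$. Divide by $\sqrt{h_i}+\sqrt u\le\sqrt v+\sqrt u$. ∎

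Let $(q_i)_{i\ne1}$ be the probability vector proportional to $w_i/b_i$. These are the dual weights of the allocation problem, also used in [5, 24]. With $\rho=\sum_iq_ia_i$, we have for all $u$ and $(v_i)$
$$\sum_{i\ne1}q_i(a_iu+b_iv_i)=\frac{\rho}{w_1}\,w_1u+\frac{1-\rho}{1-w_1}\sum_{i\ne1}w_iv_i.\tag{6}$$

Under tracking, both fractions are $O(1)$. Under balancing, both equal $1$. Indeed, in that case $b_i=w_1/(w_1+w_i)$, so $\sum_iw_i/b_i=1$ by Lemma B.1, and $1-\rho=\sum_iq_ib_i=1-w_1$.

## C Concentration

Let $S_i(m)$ be the sum of the first $m$ centered observations of arm $i$, extended to real $m$ by linear interpolation.

A union bound over all intervals of observations would cost $\log n$. We avoid this cost by resolving the starting point of an interval only to within $w_iT$ samples.

**Lemma C.1.** *There is a random variable $\xi\ge0$ with $\mathbb E[\xi]\le6$ such that the following holds almost surely. For $n\ge K$, put*
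$$\ell_n=8\xi+32\log\Big(K\Big(2+\frac{25Kn}{\kappa^2T}\Big)\log_2(2n)\Big).$$
*Then, for every arm $i$,*
$$m\,d(\mu_i+S_i(m)/m,\ \mu_i)\le\ell_n\qquad\text{for all integers }1\le m\le n,\tag{7}$$
*and, for all reals $0\le z\le z'\le n$ with $z/w_i\le25Kn/\kappa^2$,*
$$(S_i(z')-S_i(z))^2\le\ell_n\,\big(z'-z+\min\{z,w_iT\}\big).\tag{8}$$

*Proof.* Let $e_i=\lceil w_iT\rceil$. For $k\ge0$ and $s\ge1$, let $\bar X_{i,k,s}$ be the average of observations $ke_i+1,\dots,ke_i+s$ of arm $i$. Define
$$\xi=\sup_{i,k,s}\Big(s\,d(\bar X_{i,k,s},\mu_i)-4\log\big(K(k+1)\log_2(2s)\big)\Big)_+.$$

The maximal Chernoff inequality gives $\mathbb P(\exists s\ge2^j:\ d(\bar X_{i,k,s},\mu_i)>\epsilon)\le2e^{-2^j\epsilon}$. So $s\,d(\bar X_{i,k,s},\mu_i)$ exceeds a level $\zeta$ for some $s\in[2^j,2^{j+1})$ with probability at most $2e^{-\zeta/2}$. A union bound over $i,k,j$ yields
$$\mathbb P(\xi>\zeta)\le\frac2K\Big(\frac{\pi^2}6\Big)^2e^{-\zeta/2}\le3e^{-\zeta/2}.$$
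Hence $\mathbb E[\xi]\le6$. The case $k=0$ gives (7).

Next take integers $0\le m\le m'\le n$ with $m\le1+25w_iKn/\kappa^2$, and let $k=\lfloor m/e_i\rfloor$. Then $k+1\le2+25Kn/(\kappa^2T)$ and $m-ke_i\le\min\{m,w_iT\}$. By the first inequality in (4), both $|S_i(m)-S_i(ke_i)|$ and $|S_i(m')-S_i(ke_i)|$ are at most $\frac12\sqrt{\ell_n(m'-ke_i)}$. This proves the inequality in (8) for $(m,m')$.

For real $z,z'$, apply it to $m=\lfloor z+U\rfloor$ and $m'=\lfloor z'+U\rfloor$, with $U$ uniform on $[0,1)$. Averaging over $U$ turns $m$ into $z$ and $S_i(m)$ into $S_i(z)$, and likewise for $m'$. Jensen's inequality, applied on each side, gives (8). ∎

Since $\log(en)\le3\log(e+H)\log(e+n/H)$ and $T\ge H/V$, the definition of $\ell_n$ and (1) give
$$1\le\ell_n\le C\Gamma_n,\qquad c(n,\delta)\le\log(1/\delta)+C\Gamma_n.\tag{9}$$

## D Non-asymptotic analysis

Fix $n\ge K$ and write $\ell=\ell_n$. All clock values below satisfy $0\le u\le u(n)$ and $0\le v\le v_i(n)$. In particular, $u\le n/w_1\le Kn/\kappa$.

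### D.1 Key properties

**Transportation costs.** For $i\ne1$ and $\lambda\in[\mu_i,\mu_1]$, define
$$\Lambda_i^\lambda(u,v)=a_i(\lambda)u+b_i(\lambda)v+T(\theta(\mu_1)-\theta(\lambda))S_1(x)+T(\theta(\mu_i)-\theta(\lambda))S_i(y).$$
At integer counts, this is $T$ times the log-likelihood ratio of $\mu$ against the instance in which arms $1$ and $i$ both have mean $\lambda$. Put
$$\Lambda_i=\Lambda_i^{\lambda_i},\qquad F_i=\min_{\lambda\in[\mu_i,\mu_1]}\Lambda_i^\lambda.$$
We abbreviate $F_i(u(t),v_i(t))$ to $F_i(t)$, and do the same for $\Lambda_i$ and $h_i$.

**Lemma D.1.** *Let $r>0$ satisfy $r^2\ge2VT\ell$.*

*(a) For $K\le t\le n$, we have $F_i(t)\le TZ_{1,i}(t)\le F_i(t)+r^2$.*

*(b) We have $\Lambda_i\ge F_i\ge-r^2$, and*
$$\Big|\sqrt{\Lambda_i(u,v)+r^2}-\sqrt{a_iu+b_iv}\Big|\le r,\qquad\Big|\sqrt{F_i(u,v)+r^2}-\sqrt{h_i(u,v)}\Big|\le r.$$

*(c) Let $u\le u'$, $v\le v'$ and $v\le25Kn/\kappa^2$. With $m=a_i(u'-u)+b_i(v'-v)$,*
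$$|\Lambda_i(u',v')-\Lambda_i(u,v)-m|\le\kappa m/3+O(r^2).$$

*(d) For $u,v>0$, we have $\Lambda_i(u,v)\le F_i(u,v)+V(|\sqrt u-\sqrt v|+r)^2$.*

*(e) For $0<v\le u'\le u$, we have $F_i(u',v)\le F_i(u,v)+3r^2$.*

*Proof.* (a) For $k\in\{1,i\}$, let
$$f_k(\lambda)=N_kd(\mu_k,\lambda)+(\theta(\mu_k)-\theta(\lambda))S_k(N_k)=N_kd(\hat\mu_k,\lambda)-N_kd(\hat\mu_k,\mu_k).$$
Then $\Lambda_i^\lambda(t)=T(f_1(\lambda)+f_i(\lambda))$. Taking equal means in the definition of $Z_{1,i}$ and using (7) gives $TZ_{1,i}\le F_i+2T\ell$.

Conversely, take any means $\zeta_1\le\zeta_i$, and let $\lambda$ be the projection of $\zeta_1$ on $[\mu_i,\mu_1]$. For both values of $k$, the point $\lambda$ lies between $\mu_k$ and $\zeta_k$. The function $f_k$ is convex in the natural parameter and vanishes at $\mu_k$. Hence $f_k(\lambda)\le\max\{0,f_k(\zeta_k)\}\le N_kd(\hat\mu_k,\zeta_k)$. Sum over $k$ and take the infimum.

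(b), (c) Let $(u,v)$ and $(u',v')$ be as in (c). For any $\lambda\in[\mu_i,\mu_1]$, put
$$m=a_i(\lambda)(u'-u)+b_i(\lambda)(v'-v),\qquad s=a_i(\lambda)\min\{u,T\}+b_i(\lambda)\min\{v,T\}.$$
By (4) and (8), the squared increment of the first noise term is at most $2VT\ell\,a_i(\lambda)(u'-u+\min\{u,T\})$. The second noise term obeys the analogous bound. Therefore
$$|\Lambda_i^\lambda(u',v')-\Lambda_i^\lambda(u,v)-m|\le2r\sqrt{m+s}.\tag{10}$$
If $v'=v$, the second term of $s$ can be dropped.

Starting from the origin, $s=0$ and (10) reads $(\sqrt m-r)^2\le\Lambda_i^\lambda+r^2\le(\sqrt m+r)^2$. Taking $\lambda=\lambda_i$, or minimizing over $\lambda$, gives (b).

For $\lambda=\lambda_i$ we have $s\le T\le r^2$. Since $2r\sqrt{m+r^2}\le\frac\kappa3(m+r^2)+3r^2/\kappa$, we obtain (c).

(d) As a function of the natural parameter, $\Lambda_i^\lambda(u,v)$ has derivative
$$T\big[x(\lambda-\mu_1)+y(\lambda-\mu_i)-S_1(x)-S_i(y)\big]\tag{11}$$
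and second derivative at least $T(x+y)/V$. At $\lambda=\lambda_i$, the bracket equals $\omega_i\Delta_i(v-u)-S_1(x)-S_i(y)$. Strong convexity gives
$$\Lambda_i-F_i\le\frac{VT}{2(x+y)}\big(\omega_i\Delta_i|u-v|+|S_1(x)+S_i(y)|\big)^2.$$

By Cauchy–Schwarz, $(\sqrt u+\sqrt v)^2\le(x+y)/\omega_i$. Together with (5), this yields $\sqrt{T/2}\,\omega_i\Delta_i|u-v|\le\sqrt{x+y}\,|\sqrt u-\sqrt v|$. By (8), $|S_1(x)+S_i(y)|\le\sqrt{2\ell(x+y)}$. The claim follows since $T\ell\le r^2$.

(e) Let $\lambda$ attain $F_i(u,v)$. By (11), it is the projection on $[\mu_i,\mu_1]$ of $(x\mu_1+y\mu_i+S_1(x)+S_i(y))/(x+y)$. Since $v\le u$,
$$0\le\mu_1-\lambda\le\mu_1-\lambda_i+\sqrt{2\ell/x}.$$
By (4), $a_i(\lambda)\le2V+2VT\ell/u$, so $s:=a_i(\lambda)\min\{u',T\}\le2r^2$. Apply (10) from $(u',v)$ to $(u,v)$, with $m=a_i(\lambda)(u-u')$:
$$F_i(u,v)-F_i(u',v)\ge m-2r\sqrt{m+s}\ge-s-r^2\ge-3r^2.\qquad∎$$

**Tracking and balancing.** Let $\mathcal G$ be a set of rounds $t<n$ in which arm $1$ leads and the challenger is pulled. For $j\ne1$, define the *frozen clock*
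$$\bar v_j=\max\{v_j(t):\ t\in\mathcal G,\ C_t=j\},$$
with $\max\emptyset=0$. Put $D=R_n+K+1$.

**Lemma D.2.** *There is a constant $\eta=O(1)$ such that, under either rule, one can choose $\mathcal G$ and $\bar u\in[0,u(n)]$ with the following properties.*

*(i) For $t\in\mathcal G$, we have $N_1(t)\ge p(N_1(t)+N_{C_t}(t))$ and $\min_jv_j(t)\le u(t)+\eta D$.*

*(ii) For $t\in\mathcal G\cup\{0\}$, we have $\bar u-u(t)\le\max_j(\bar v_j-v_j(t))_++\eta D$.*

*(iii) We have $n-w_1\bar u-\sum_jw_j\bar v_j\le\eta D$.*

*(iv) We have $\big|\sum_jq_j(a_ju(n)+b_jv_j(n))-n\big|\le\eta D$.*

*Proof for tracking.* By induction, an arm that has led $m$ rounds was pulled in between $\beta m$ and $\beta m+1$ of them. Hence $|N_1(t)-\beta t|\le D$ for all $t\le n$. With the weighted average $\|v\|=\sum_jw_j|v_j|/(1-\beta)$, this gives
$$u(t)=t+O(D),\qquad\|v(t)\|=t+O(D).\tag{12}$$
Property (iv) follows from (6) and (12).

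Let $\mathcal G$ consist of all rounds $t\in[2D/\beta,n)$ in which arm $1$ leads and the challenger is pulled, and let $\bar u=u(n)$. For $t\in\mathcal G$ we have $N_1(t)\ge\beta t/2$ and $\min_jv_j(t)\le\|v(t)\|$. This proves (i).

A pull of $j\ne1$ that is not counted in $w_j\bar v_j$ is of one of three kinds. It occurs before time $2D/\beta$, or in a round with a suboptimal leader, or in the last round of $\mathcal G$ with challenger $j$. There are $O(D)$ such pulls in total, which proves (iii).

Finally, (12) and (iii) give $\bar u-u(t)\le\|\bar v\|-\|v(t)\|+O(D)$, which implies (ii).

*Proof for balancing.* Property (iv) follows from (6). Let $\|v\|^2=\sum_j(w_j/w_1)^2v_j^2$. The weights in this sum add up to one by Lemma B.1. When arm $1$ leads, it is pulled if and only if $u(t)\le\|v(t)\|$.

Let $\mathcal G$ consist of all rounds $t<n$ in which arm $1$ leads and the challenger is pulled, and let $\bar u=\|\bar v\|$. For $t\in\mathcal G$ we have $u(t)>\|v(t)\|$, which gives (i). Applied to the last round of $\mathcal G$, it also gives $\bar u\le u(n)$. If $\mathcal G$ is empty, then $\bar u=0$. Property (ii) follows from
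$$\bar u-u(t)\le\|\bar v\|-\|v(t)\|\le\|(\bar v-v(t))_+\|.$$

The count used for tracking now gives $\sum_jw_j(v_j(n)-\bar v_j)\le R_n+K-1$. Considering the last round in which arm $1$ led and was pulled, if there is one, we find $N_1(n)\le w_1\|v(n)\|+1+R_n$. Moreover, $w_1\|v(n)\|\le w_1\bar u+\sum_jw_j(v_j(n)-\bar v_j)$. These three inequalities give (iii) with $\eta=3$. ∎

### D.2 Proof of Proposition 3.1

Let $K\le n\le\tau_\delta$. Take $\mathcal G$ and $\bar u$ from Lemma D.2, and put $r^2=2VT\ell+\eta D$. Define
$$Y_n=\sum_{i\ne1}q_i\Lambda_i(n),\qquad M_n=Y_n-\sum_{i\ne1}q_i(a_iu(n)+b_iv_i(n)).$$
The process $M$ is a fixed linear combination of the martingales $S_k(N_k(\cdot))$. By Lemma D.2(iv), $Y_n=n+M_n+O(D)$. In view of (9) and $T\le CH$, it suffices to prove
$$Y_n\le Tc(n,\delta)+O(r^2).\tag{13}$$

If $r^2>n$, then Lemmas D.1(b) and D.2(iv) give $Y_n\le2(n+\eta D)+r^2=O(r^2)$. So assume $r^2\le n$.

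For $t\in\mathcal G$, the challenger minimizes $Z_{1,j}(t)$ and the algorithm has not stopped. By Lemma D.1(a),
$$F_{C_t}(t)\le\min_jF_j(t)+r^2,\qquad F_{C_t}(t)\le Tc(n,\delta).\tag{14}$$

**Step 1: a pulled challenger is not far ahead of the leader.** Let $t\in\mathcal G$ and $i=C_t$. By Lemma D.2(i), some $j$ has $v_j(t)\le u(t)+r^2$, and hence $h_j(t)\le u(t)+r^2$. Lemma D.1(b) and (14) give
$$\sqrt{h_i(t)}\le\sqrt{F_i(t)+r^2}+r\le\sqrt{F_j(t)+r^2}+2r\le\sqrt{h_j(t)}+3r\le\sqrt{u(t)}+4r.$$
If $v_i(t)\ge u(t)$, then Lemma B.2(b) applies thanks to Lemma D.2(i). In all cases,
$$\sqrt{v_i(t)}\le\sqrt{u(t)}+4r/\kappa.\tag{15}$$

In particular, $\bar v_j\le25Kn/\kappa^2$ for every $j$. This justifies each use of Lemma D.1(c) below.

**Step 2: the arm with the most evidence is not far behind.** From now on, let $i$ maximize $\bar\Lambda_j:=\Lambda_j(\bar u,\bar v_j)$, and write $v=\bar v_i$. Steps 2 to 4 prove that
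$$\bar\Lambda_i\le Tc(n,\delta)+O(r^2).\tag{16}$$

By Lemma D.2(ii) at $t=0$, some $j$ has $\bar v_j\ge\bar u-r^2$. Since $\bar\Lambda_i\ge\bar\Lambda_j$, Lemma D.1(b) gives
$$\sqrt{a_i\bar u+b_iv}\ge\sqrt{a_j\bar u+b_j\bar v_j}-2r\ge\sqrt{\bar u}-3r.$$
If $v<\bar u$, Minkowski's inequality bounds the left side by $\sqrt v+\sqrt{a_i}(\sqrt{\bar u}-\sqrt v)$. As $1-\sqrt{a_i}\ge b_i/2\ge\kappa/2$, we obtain in all cases
$$\sqrt{\bar u}\le\sqrt v+6r/\kappa.\tag{17}$$

If $v=0$, then $\bar u=O(r^2)$, and (16) follows from Lemma D.1(b). Otherwise, let $t\in\mathcal G$ be the round with $C_t=i$ and $v_i(t)=v$, and write $u=u(t)$.

**Step 3: linearization at its last pull.** Put $u'=\min\{u,\max\{\bar u,v\}\}$. By (15) and (17), $|\sqrt{u'}-\sqrt v|\le6r/\kappa$. Either $u'=u$ or $v\le u'<u$. In both cases, Lemma D.1(d) and (e) give
$$\Lambda_i(u',v)\le F_i(u',v)+O(r^2)\le F_i(t)+O(r^2).\tag{18}$$

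If $u\ge\bar u$, then $u'\ge\bar u$, and Lemma D.1(c) gives $\bar\Lambda_i\le\Lambda_i(u',v)+O(r^2)$. Together with (18) and (14), this proves (16).

**Step 4: the leader's clock has advanced little since then.** It remains to treat the case $z:=\bar u-u>0$, in which $u'=u$. Since $a_i\le1-\kappa$, Lemma D.1(c) gives
$$\bar\Lambda_i-\Lambda_i(t)\le(1-2\kappa/3)z+O(r^2).\tag{19}$$

Suppose that $z>r^2$. By Lemma D.2(ii), some $j$ has $\bar v_j-v_j(t)\ge z-r^2>0$. For this arm, Lemma D.1(c) gives
$$\bar\Lambda_j-\Lambda_j(t)\ge(1-\kappa/3)z-O(r^2).\tag{20}$$
On the other hand, $\bar\Lambda_j\le\bar\Lambda_i$ by the choice of $i$. By (14) and (18),
$$\Lambda_j(t)\ge F_j(t)\ge F_i(t)-r^2\ge\Lambda_i(t)-O(r^2).$$
So the left side of (20) exceeds that of (19) by at most $O(r^2)$. It follows that $\kappa z/3=O(r^2)$.

Thus $z=O(r^2)$, whether or not $z>r^2$. Now (19), (18) and (14) give (16).

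**Step 5: back to the actual clocks.** Apply Lemma D.1(c) from $(\bar u,\bar v_j)$ to $(u(n),v_j(n))$, and average with the weights $q_j$:
$$Y_n\le\bar\Lambda_i+2\sum_jq_j\big(a_j(u(n)-\bar u)+b_j(v_j(n)-\bar v_j)\big)+O(r^2).$$
By (6) and Lemma D.2(iii), the sum is $O(D)$. With (16), this proves (13). ∎

### D.3 Proof of Lemma 3.2

Let $\epsilon=\Delta_1/2$. Call a round *pessimistic* if the index of arm $1$ is below $\mu_1-\epsilon$. Let $P$ be the total number of such rounds.

**Pessimistic rounds.** For the UCB bonus, a union bound over $t$ and over the value $m$ of $N_1(t)$ gives
$$\mathbb E[P]\le\sum_{t\ge K}\sum_{m\ge1}e^{-g(t+1)/2}e^{-m\epsilon^2/2}\le\frac2{\epsilon^2}\sum_{t\ge1}t^{-\nu}=O(H).$$

For UCB+, let $Q_k=2^{-k}\max_{m\le2^{k+1}}(-S_1(m))_+^2$. The maximal inequality gives $\mathbb P(Q_k>\zeta)\le e^{-\zeta/4}$. If round $t$ is pessimistic and $m=N_1(t)\in[2^k,2^{k+1})$, then
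$$-S_1(m)>m\epsilon+\sqrt{8m\log(t/m)}.$$
This implies $Q_k>2^k\epsilon^2$ and $t\le2^{k+1}e^{Q_k/8}$. Hence
$$\mathbb E[P]\le\sum_{k\ge0}2^{k+1}\,\mathbb E\big[e^{Q_k/8}\mathbf 1\{Q_k>2^k\epsilon^2\}\big]\le\sum_{k\ge0}2^{k+2}e^{-2^k\epsilon^2/8}\le\frac{64}{\epsilon^2}=O(H).$$

**Other rounds.** Let $t<n$ be a non-pessimistic round with leader $k\ne1$, so that
$$\hat\mu_k+\sqrt{g_k/N_k}\ge\mu_1-\Delta_1/2.\tag{21}$$
Let $j$ be the arm pulled, possibly $j=1$. We claim that if $j=k$, or if the rule is balancing, then
$$N_j(t)\Delta_j^2\le C(\ell+g_j(t)).\tag{22}$$

For $j=k$, this follows from (21) and from $|\hat\mu_k-\mu_k|\le\sqrt{\ell/N_k}$, which is a case of (8).

Under balancing with $j\ne k$, we have $N_j<N_k$ and hence $g_k\le g_j$. If $j=1$, then $N_1\Delta_1^2\le N_k\Delta_k^2$, and the bound for $k$ gives (22). If $j\ne1$, then $Z_{k,j}\le Z_{k,1}\le2\ell$, where the last step takes $(\lambda,\lambda')=(\mu_k,\mu_1)$ and uses (7). The arms are Gaussian, so $\hat\mu_k-\hat\mu_j\le\sqrt{8\ell/N_j}$. With (21), this gives
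$$\Delta_j/2\le(\sqrt{g_j}+\sqrt{8\ell}+\sqrt\ell)/\sqrt{N_j},$$
which proves the claim.

For UCB, (22) gives $N_j(t)\le C\Delta_j^{-2}(\ell+\log n)$. For UCB+, either $N_j(t)\Delta_j^2\le1$ or $g_j(t)\le8\log(1+n\Delta_j^2)$. In both cases $N_j(t)\le C\Delta_j^{-2}(\ell+\log(1+n\Delta_j^2))$.

At successive pulls of $j$, the count $N_j(t)$ takes distinct positive integer values. Summing over $j$, the number of rounds covered by the claim is therefore at most
$$CH(\ell+\log n)\quad\text{for UCB},\qquad CH\big(\ell+\log(1+2Kn/H)\big)\quad\text{for UCB+}.$$
The second bound uses Jensen's inequality with the weights $2\Delta_j^{-2}/H$.

Under balancing, the claim covers every non-pessimistic round with a suboptimal leader. Under tracking, each arm is pulled in at least a fraction $\beta$ of the rounds it leads. So $R_n$ is at most $1/\beta$ times the number of rounds in which a suboptimal leader is pulled. The lemma follows from (9) and $\log n\le\log(1+H)+\log(1+n/H)$. ∎

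## E Proof of Theorem 2.3

**The threshold.** By definition [13], $\mathcal C_G(z)=\min_{1/2<s<1}(g_G(s)+z)/s$, where
$$g_G(s)=2s-2s\log(4s)+\log\zeta(2s)-\tfrac12\log(1-s)$$
and $\zeta$ here denotes the Riemann zeta function. The choice $s=(z+3)/(z+4)$ gives $\mathcal C_G(z)\le z+3+\log(z+4)$. This proves the upper bound in (1).

In the other direction, the sum of the first three terms of $g_G$ decreases in $s$ and exceeds $-0.3$ at $s=1$. Hence $g_G(s)\ge-0.3-\frac12\log(1-s)>0$, and
$$\mathcal C_G(z)\ge z-0.3+\min_s\{z(1-s)-\tfrac12\log(1-s)\}\ge z+\tfrac12\log(2z).$$
For $\delta\le1/4$, the first term $c_\delta$ of (2) therefore satisfies $c_\delta\ge\log(1/\delta)+\log(KL)-C$.

**Evidence at the stopping time.** We may assume $\mathbb E[\tau_\delta]<\infty$. Define $\Lambda_j$, $q_j$ and $Y_t$ from the allocation attaining $T=T^\star$. By (6), $Y_t=t+M_t$ for every sampling rule. Wald's identity gives $\mathbb E[Y_{\tau_\delta}]=\mathbb E[\tau_\delta]$. Let
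$$W_i=\sup_{m\in\mathbb N,\,m\ge1}\Big(\frac{S_i(m)^2}{2m}-\frac32\log(4+\log m)\Big)_+,\qquad W_j'=\sup_{t\ge0}\frac{-\Lambda_j(t)}T.$$

On a block $(5/4)^k\le m<(5/4)^{k+1}$, the ratio $S_i(m)^2/(2m)$ exceeds a level $z$ with probability at most $2e^{-4z/5}$. Since $\frac32\cdot\frac45>1$, a union bound over $k$ gives $\mathbb E[W_i]\le C$. The process $e^{-\Lambda_j(t)/T}$ is a likelihood ratio, so Ville's inequality gives $\mathbb E[W'_j]\le1$.

Let $\mathcal A$ be the event that arm $1$ is recommended, and put $J=\log(4+\log(\tau_\delta/2))\ge0$. On $\mathcal A$, for every $j\ne1$,
$$c_\delta+4J\le Z_{1,j}(\tau_\delta)\le\frac{\Lambda_j(\tau_\delta)}T+\frac{S_1(N_1)^2}{2N_1}+\frac{S_j(N_j)^2}{2N_j}\le\frac{\Lambda_j(\tau_\delta)}T+W_1+W_j+3J.$$
The last step uses the concavity of $m\mapsto\log(4+\log m)$ and $N_1+N_j\le\tau_\delta$. Outside $\mathcal A$, we use $\Lambda_j(\tau_\delta)/T\ge-W_j'$. Averaging with the weights $q_j$ and taking expectations gives
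$$\mathbb E[\tau_\delta]/T^\star\ge(1-\delta)c_\delta+\mathbb E[J\mathbf 1_{\mathcal A}]-C.\tag{23}$$

**The algorithm cannot stop very early.** Let $n_1=1/(16\Delta_1^2)\ge H/(32K)$. Exchange the means of arm $1$ and of a second-best arm. The divergence between the two laws of the first $\lfloor n_1\rfloor$ samples is at most $n_1\Delta_1^2/2=1/32$.

Pinsker's inequality and $\delta$-correctness give $\mathbb P(\mathcal A,\ \tau_\delta\le n_1)\le\delta+1/8$. Hence $\mathbb P(\mathcal A,\ \tau_\delta>n_1)\ge3/8$, and
$$\mathbb E[J\mathbf 1_{\mathcal A}]\ge\tfrac38\log\Big(4+\Big(\log\frac H{64K}\Big)_+\Big)\ge\tfrac38\big(\log\log(e+H)-\log K\big)-C.$$
Finally, $(1-\delta)c_\delta\ge\log(1/\delta)+\frac34\log(KL)-C$. Substituting both bounds in (23) proves the theorem. ∎
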